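# Multivariate density estimation by wavelet methods: The spectrum of strong convergence rates for polynomially mixing time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be the joint density of $d$ consecutive values of a stationary process with strong mixing coefficient $\alpha(l)=O(l^{-c})$, $c>0$. Suppose that $f$ is bounded and lies in the Besov space $B_{spq}$. For each $\kappa\in[0,d]$ with $s_\kappa=s-(d-\kappa)/p>0$, we find the best exponent of almost sure convergence that is uniform outside sets of arbitrarily small $\kappa$-dimensional Hausdorff content. It equals
$$\frac{s_\kappa}{\max(2,\,1+1/c)\,s_\kappa+d+(d-\kappa)/c}.$$
One nonlinear estimator, built from sufficiently regular wavelets, attains all these exponents up to a logarithmic factor. It uses $c$ but not $s,p,q$. The case $\kappa=0$ is uniform convergence on $\mathbb R^d$. If the joint densities at two times are uniformly bounded and $\alpha(l)=o(l^{-2})$, the best exponents are those for $c=\infty$, and a fully data-driven estimator attains them.

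*Keywords:* Density estimation; Wavelet thresholding; Besov spaces; Strong mixing; Almost sure rates; Hausdorff dimension

*AMS classification:* primary 62G07; secondary 60F15, 28A78

## 1. Introduction

A time series is usually observed once, so it is natural to ask how fast a density estimate converges along a single realization. For kernel estimators and strongly mixing data, uniform almost sure rates were given by Tran (1990), Liebscher (1996) and Hansen (2008), among others. These authors reach the rate for independent data under conditions on the joint densities and a sufficiently fast decay of the mixing coefficient. Integrated risks can be bounded without conditions on joint densities; see Viennet (1997), Dedecker and Merlevède (2016) and Rio (2017, Chapter 1). Lovas and Tukora (2026) recently gave sup-norm deviation bounds for median-of-means kernel estimators under strong mixing.

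Wavelet density estimation in Besov spaces was developed for independent data by Kerkyacharian and Picard (1992) and Donoho et al. (1996). Giné and Nickl (2009) treated the sup norm on the line, and Gach et al. (2013) obtained bounds that follow the local smoothness of the density. For the density $f\in B_{spq}$ of $d$ consecutive values of a stationary process, Masry (1997, Theorem 2) showed that the linear wavelet estimator converges almost surely, uniformly on compact sets, at the rate
$$(\log n/n)^{s_0/(2s_0+d)},\qquad s_0=s-d/p. \tag{1.1}$$
His theorem requires $s>d/p$ and bounded joint densities. When $\alpha(l)=O(l^{-c})$, it also requires $c>(3.5+d)(1+d/s_0)$.

A uniform rate is determined by the worst point. A point can be bad because $f$ is irregular there, or because the visits of the process to its neighbourhood occur in long clusters. We measure both effects by the dimension of the set on which they can occur. Put
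$$s_\kappa=s-\frac{d-\kappa}{p},\qquad \rho_c(\kappa)=\frac{s_\kappa}{\max(2,\,1+1/c)\,s_\kappa+d+(d-\kappa)/c}, \tag{1.2}$$
and call $\kappa\in[0,d]$ *admissible* if $s_\kappa>0$. For bounded $f\in B_{spq}$, $s>0$, we prove the following.

- Let $\alpha(l)=O(l^{-c})$ for a known $c>0$, with no assumption on joint densities. Then one estimator converges at the rate $n^{-\rho_c(\kappa)}$, up to logarithms, uniformly outside sets of arbitrarily small $\kappa$-dimensional content. This holds for all admissible $\kappa$ at once (Theorem 2).
- Let the joint densities be uniformly bounded and $\alpha(l)=o(l^{-2})$. Then a data-driven estimator has the exponents $\rho_\infty(\kappa)=s_\kappa/(2s_\kappa+d)$. If $s>d/p$, it has exactly the rate (1.1) on all of $\mathbb R^d$ (Theorem 3).
- No estimator can improve any of these exponents over the corresponding class of processes (Theorem 4 and Corollary 1).

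Thus (1.1) is one endpoint of a family of optimal rates. The term $(d-\kappa)/p$ in (1.2) is familiar from the multifractal analysis of deterministic Besov functions (Jaffard, 2000; Bayart, 2018). Our main contribution is the exact way in which dependence enters at each dimension $\kappa$, including the long-range case $c\le1$. To our knowledge this has not been determined before.

Section 2 collects the facts on wavelets, Besov spaces and Hausdorff content that we use. Section 3 defines the estimators and states and discusses the results. Section 4 contains the proofs.

## 2. Wavelets, Besov spaces and exceptional sets

Fix a compactly supported, $r_0$-regular orthonormal wavelet basis of $L_2(\mathbb R^d)$ (Daubechies, 1992; Meyer, 1992). Write it as $\{\psi_\lambda:\lambda\in\Lambda_j,\ j\ge0\}$, where $\Lambda_j$ indexes the wavelets of level $j$ and $\Lambda_0$ also indexes the translates of the scale function. There is a constant $C_0$ such that each $\psi_\lambda$, $\lambda\in\Lambda_j$, vanishes outside a cube $I_\lambda$ of side at most $C_02^{-j}$, and
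$$\|\psi_\lambda\|_\infty\le C_02^{jd/2},\qquad \sum_{\lambda\in\Lambda_j}1_{I_\lambda}\le C_0 . \tag{2.1}$$

For a bounded density $f$, put $b_\lambda=\int f\psi_\lambda$ and $P_mf=\sum_{j\le m}\sum_{\lambda\in\Lambda_j}b_\lambda\psi_\lambda$. Then $P_mf\to f$ in $L_2$ and $\sup_m\|P_mf\|_\infty<\infty$. We use a version of $f$ that equals $\lim_mP_mf(x)$ wherever this limit exists. If $f$ has a continuous version, the two coincide.

Let $0<s<r_0$ and $1\le p,q\le\infty$. By Meyer (1992), $f\in B_{spq}$ if and only if the sequence
$$\varepsilon_j=2^{j(s+d/2-d/p)}\,\|(b_\lambda)_{\lambda\in\Lambda_j}\|_{\ell_p}$$
belongs to $\ell_q$. For $p<\infty$ and $y>0$, Markov's inequality gives
$$\#\{\lambda\in\Lambda_j:\ 2^{jd/2}|b_\lambda|>y\,2^{-js_\kappa}\}\le(\varepsilon_j/y)^p\,2^{j\kappa}. \tag{2.2}$$
For $p=\infty$ this set is empty when $y\ge\varepsilon_j$. Put $\bar\varepsilon=\sup_j\varepsilon_j$. For every $p$, the count in (2.2) is therefore at most $(\bar\varepsilon/y)2^{j\kappa}$ when $y\ge\bar\varepsilon$.

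The *Hausdorff content* $H^\kappa(G)$ is the infimum of $\sum_i(\text{side of }Q_i)^\kappa$ over finite or countable covers of $G$ by nondegenerate cubes $Q_i$.

**Definition.** A sequence of functions $g_n$ on $\mathbb R^d$ is $O(a_n)$ *$\kappa$-uniformly* if, for every $\epsilon>0$, there is a set $G$, not depending on $n$, such that
$$H^\kappa(G)<\epsilon,\qquad \sup_{x\notin G}|g_n(x)|=O(a_n).$$

In that case $g_n(x)=O(a_n)$ for all $x$ outside a set of $\kappa$-dimensional Hausdorff measure zero. Since $H^0(G)<1$ only for $G=\emptyset$, a $0$-uniform bound is a uniform bound on $\mathbb R^d$. For random $g_n$ the definition is applied to each realization.

## 3. Multivariate density estimation

Let $\{X_i\}_{i\in\mathbb Z}$ be strictly stationary, and let $f$ be the density of $\mathbf X_i=(X_{i+1},\dots,X_{i+d})$. For two $\sigma$-algebras put
$$\alpha(\mathcal A,\mathcal B)=\sup_{A\in\mathcal A,\,B\in\mathcal B}|P(A\cap B)-P(A)P(B)|.$$
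Let $\alpha(l)=\alpha(\sigma(X_i,i\le0),\sigma(X_i,i\ge l))$. The corresponding coefficient $\tilde\alpha$ of $\{\mathbf X_i\}$ satisfies $\tilde\alpha(l)\le\alpha(l-d+1)$ for $l\ge d$.

**Condition 1.** (i) $M=\|f\|_{L_\infty}<\infty$. (ii) $\alpha(l)=O(l^{-c})$ for some $0<c<\infty$.

We observe $\mathbf X_1,\dots,\mathbf X_n$, $n\ge8$. Our estimators use only the first $2^\nu$ of these vectors, where $\nu=\lfloor\log_2n\rfloor$. This changes the rates by bounded factors, so in defining and analysing them we take $n=2^\nu$.

Let $K$ be the power of two in $[\nu,2\nu)$, and put $m=n/(2K)$ and $J=\lfloor\nu/d\rfloor$. Form the means over $K$ separated blocks,
$$Y_{k\lambda}=\frac1m\sum_{i=2(k-1)m+1}^{(2k-1)m}\psi_\lambda(\mathbf X_i),\qquad k=1,\dots,K,$$
and let $\tilde b_\lambda$ be the $(K/2)$th smallest of them. At each level only finitely many $\tilde b_\lambda$ are nonzero. Medians of block means are a standard device; for mixing data see Lerasle and Oliveira (2011) and Lovas and Tukora (2026).

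Set
$$\zeta=\min\Big(\frac12,\frac c{1+c}\Big),\qquad r=\frac c\zeta=\max(2c,1+c),\qquad \delta_j=\nu^7\,2^{-jd/2}\Big(\frac{2^{jd}}n\Big)^\zeta .$$
For $\lambda\in\Lambda_j$, let $R_\lambda=\#\{\lambda'\in\Lambda_j:|\tilde b_{\lambda'}|\ge|\tilde b_\lambda|\}$ be the rank of the coefficient within its level. Define
$$\hat b_\lambda=\tilde b_\lambda\,1\Big\{|\tilde b_\lambda|>4\delta_j\max\big(1,(2^{jd}/R_\lambda)^{1/r}\big)\Big\},\qquad \hat f_n=\sum_{j\le J}\sum_{\lambda\in\Lambda_j}\hat b_\lambda\psi_\lambda . \tag{3.1}$$
Rank-dependent thresholds are known from false discovery rate methods in Gaussian models (Abramovich et al., 2006). Here they vary polynomially with the rank, because dependence can make a few coefficients much noisier than the rest.

Our first lemma quantifies this when $c>1$. Write
$$\operatorname{cov}_\lambda(l)=\operatorname{cov}\{\psi_\lambda(\mathbf X_0),\psi_\lambda(\mathbf X_l)\},\qquad \sigma_\lambda^2=M+2\sum_{l\ge1}|\operatorname{cov}_\lambda(l)|.$$

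**Lemma 1.** *Let Condition 1 hold with $c>1$.*

(a) *There are constants $C,y_0$ such that $\#\{\lambda\in\Lambda_j:\sigma_\lambda^2>y\}\le C2^{jd}y^{-c}$ for all $j\ge0$ and $y\ge y_0$.*

(b) *Almost surely, for all large $n$, $|\tilde b_\lambda-b_\lambda|\le16\sigma_\lambda(\nu/n)^{1/2}$ for all $\lambda\in\Lambda_j$, $j\le J$.*

Part (a) follows Rio's (2017, Chapter 1) idea of summing covariances over a basis before bounding them. Viennet (1997) and Dedecker and Merlevède (2016) have related bounds for $\beta$-type coefficients.

For $c\le1$ we use instead an inequality of the type of von Bahr and Esseen (1965). It needs only strong mixing, and its constant does not depend on the number of coordinates.

**Lemma 2.** *Let $0<c\le1$ and $r=1+c$. Let $\{Z_i\}$ be a stationary $\ell_r$-valued process with $\|Z_i\|_r\le1$ and strong mixing coefficient at most $Al^{-c}$ for $l\ge1$. There is $C=C(A)$ such that, for all integers $\mu\ge1$,*
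$$E\Big\|\sum_{i=1}^{2^\mu}(Z_i-EZ_i)\Big\|_r^r\le C\mu^32^\mu .$$

Together the two lemmas control the stochastic error for every $c$.

**Theorem 1.** *Under Condition 1, almost surely, for all large $n$ and all $j\le J$,*
$$\#\{\lambda\in\Lambda_j:|\tilde b_\lambda-b_\lambda|>t\delta_j\}\le2^{jd}t^{-r}\qquad\text{for all }t\ge1. \tag{3.2}$$

The next lemma is deterministic. It bounds the number of large errors left by the rule (3.1) in two ways, by the signal and by the noise.

**Lemma 3.** *If (3.2) holds at level $j$, then for all $a>0$ and $t\ge1$,*

(a) $\#\{\lambda\in\Lambda_j:|\hat b_\lambda-b_\lambda|>a\}\le3\,\#\{\lambda\in\Lambda_j:|b_\lambda|>a/4\}$,

(b) $\#\{\lambda\in\Lambda_j:|\hat b_\lambda-b_\lambda|>8t\delta_j\}\le2\cdot2^{jd}t^{-r}$.

Smoothness has played no part so far.

**Condition 2.** $f\in B_{spq}$, where $0<s<r_0$ and $1\le p,q\le\infty$.

We can now state the main result.

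**Theorem 2.** *Let Conditions 1 and 2 hold. Almost surely, for every admissible $\kappa$, the estimator (3.1) satisfies*
$$\hat f_n-f=O\big(n^{-\rho_c(\kappa)}(\log n)^{10}\big)\qquad\kappa\text{-uniformly}.$$

The cost of dependence disappears under the following condition.

**Condition 3.** (i) $M=\|f\|_{L_\infty}<\infty$.

(ii) For $l\ge d$, the pair $(\mathbf X_0,\mathbf X_l)$ has a density $f(x,y;l)$, and $|f(x,y;l)-f(x)f(y)|$ is bounded uniformly in $x,y,l$.

(iii) $\alpha(l)=o(l^{-2})$.

Here a single threshold suffices, and it can be computed from the data. Put
$$\hat M=\Big\|\sum_{j\le J/2}\sum_{\lambda\in\Lambda_j}\tilde b_\lambda\psi_\lambda\Big\|_\infty,\qquad \tau=48\Big(\frac{d\hat M\nu}{n}\Big)^{1/2},\qquad f_n^*=\sum_{j\le J}\sum_{\lambda\in\Lambda_j}\tilde b_\lambda1\{|\tilde b_\lambda|>\tau\}\psi_\lambda .$$

**Theorem 3.** *Let Conditions 2 and 3 hold. Almost surely, for every admissible $\kappa$,*
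$$f_n^*-f=O\Big(\Big(\frac{\log n}n\Big)^{s_\kappa/(2s_\kappa+d)}(\log n)^\gamma\Big)\qquad\kappa\text{-uniformly}.$$
*Here $\gamma=0$ if $\kappa=0$ or $q\le p$; otherwise $\gamma$ is any number above $1/p-1/q$. In particular, if $s>d/p$,*
$$\sup_{x\in\mathbb R^d}|f_n^*(x)-f(x)|=O\big((\log n/n)^{s_0/(2s_0+d)}\big)\qquad\text{almost surely.}$$

We turn to lower bounds. An *estimator* is any sequence of functions $T_n(x)$ that are jointly measurable in $x$ and $X_1,\dots,X_{n+d}$. Its exponent at $x$ is
$$\varrho(x)=\liminf_{n\to\infty}\frac{-\log|T_n(x)-f(x)|}{\log n}.$$
Fix $s,p,q$. For $c<\infty$, let $\mathcal P_c$ be the class of processes satisfying Conditions 1 and 2. Let $\mathcal P_\infty$ be the class satisfying Conditions 2 and 3.

**Theorem 4.** *Let $0<c\le\infty$. For every estimator there is a process in $\mathcal P_c$, with $f$ continuous and compactly supported, such that almost surely, for every admissible $\kappa$, the set*
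$$\{x:\varrho(x)\le\rho_c(\kappa)\}$$
*is nonempty and has Hausdorff dimension at least $\kappa$. For $\kappa=d$ it has positive Lebesgue measure.*

**Corollary 1.** *Let $0<c\le\infty$ and $\kappa\in[0,d]$. Call $\rho>0$ attainable if some estimator satisfies $T_n-f=O(n^{-\rho})$ $\kappa$-uniformly, almost surely, for every process in $\mathcal P_c$. If $\kappa$ is admissible, the supremum of the attainable exponents is $\rho_c(\kappa)$. Otherwise no exponent is attainable.*

**Remark 1.** Condition 3 is implied by Condition 1 of Masry (1997), which requires $\alpha(l)=O(l^{-c})$ for some $c>2$. Theorem 3 thus gives his rate without his further mixing assumption (3.9), on the whole space, and without knowledge of $s$ and $p$. For $p<\infty$ it also gives a strictly larger exponent for every $\kappa>0$. His conclusion that nonlinear estimators bring no gain is therefore specific to the error at the worst point.

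**Remark 2.** Take $\kappa=d$ in Corollary 1. Under polynomial strong mixing alone, the best exponent equals the independent-data value $s/(2s+d)$ if and only if $c\ge1$. For admissible $\kappa<d$, every finite $c$ causes a loss.

**Remark 3.** Let $d=2$ and let $f$ lie in the Sobolev space $B_{222}$. Masry's theorem gives the exponent $1/4$ on compact sets when the joint densities are bounded and $c>16.5$. The optimal exponents are as follows.

| Assumption | $\kappa=0$ | $\kappa=1$ | $\kappa=2$ |
|---|---|---|---|
| Condition 3 | $1/4$ | $3/10$ | $1/3$ |
| Condition 1, $c=1$ | $1/6$ | $1/4$ | $1/3$ |
| Condition 1, $c=1/2$ | $1/9$ | $3/17$ | $1/4$ |

The middle column applies at almost every point of every rectifiable curve.

**Remark 4.** Optimality is proved for the exponents only; we do not claim that the power $10$ in Theorem 2 is best. If Conditions 1, 2 and 3(ii) hold with $c\le2$, our results place the best exponent between $\rho_c(\kappa)$ and $\rho_\infty(\kappa)$, but do not determine it in general.

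## 4. Derivations

The letter $C$ denotes constants that do not depend on $n$, the level, the index $\lambda$ or the point $x$. We use two known facts about strong mixing.

First, let $U,V$ be bounded random elements of a real separable Hilbert space, measurable with respect to $\mathcal A$ and $\mathcal B$. Then
$$|E\langle U,V\rangle-\langle EU,EV\rangle|\le10\,\alpha(\mathcal A,\mathcal B)\,\operatorname{ess\,sup}\|U\|\,\operatorname{ess\,sup}\|V\| \tag{4.1}$$
(Dehling and Philipp, 1982). For simple $U,V$ this follows from Grothendieck's inequality applied to the matrix $P(A_i\cap B_k)-P(A_i)P(B_k)$, and the general case follows by approximation.

Second, if the $\sigma$-algebras $\mathcal A_i\vee\mathcal B_i$, $i\ge1$, are independent, then (Bradley, 2005, Theorem 5.1)
$$\alpha\Big(\bigvee_i\mathcal A_i,\bigvee_i\mathcal B_i\Big)\le\sum_i\alpha(\mathcal A_i,\mathcal B_i). \tag{4.2}$$

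**Proof of Lemma 1.** (a) Apply (4.1) in $\ell_2(\Lambda_j)$ to $U=(\operatorname{sgn}(\operatorname{cov}_\lambda(l))\,\psi_\lambda(\mathbf X_0))_\lambda$ and $V=(\psi_\lambda(\mathbf X_l))_\lambda$. By (2.1) both have norm at most $C2^{jd/2}$, so
$$\sum_{\lambda\in\Lambda_j}|\operatorname{cov}_\lambda(l)|\le C2^{jd}\tilde\alpha(l). \tag{4.3}$$
Also $|\operatorname{cov}_\lambda(l)|\le E\psi_\lambda^2(\mathbf X_0)\le M$. Hence, for an integer $T\ge1$, the inequality $\sigma_\lambda^2>(3M+2)T$ forces $\sum_{l>T}|\operatorname{cov}_\lambda(l)|>T$. By (4.3) these tail sums add up over $\Lambda_j$ to at most $C2^{jd}T^{1-c}$. So at most $C2^{jd}T^{-c}$ of them exceed $T$, which proves (a).

(b) Let $A_1,\dots,A_K$ be events such that $A_k$ is determined by the $k$th block and $P(A_k)\le1/64$. We first show that
$$P(\text{at least }K/2\text{ of the }A_k\text{ occur})\le n^{-2}+K\tilde\alpha(m). \tag{4.4}$$
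Let $\chi_k=1_{A_k}$. Let the $\chi_k^*$ have the same marginal laws and be independent of each other and of the process. Put $S_k=\sum_{i\le k}\chi_i+\sum_{i>k}\chi_i^*$. Then
$$P(S_k\ge K/2)-P(S_{k-1}\ge K/2)=E\Big[(\chi_k-\chi_k^*)\,1\Big\{\sum_{i<k}\chi_i+\sum_{i>k}\chi_i^*=\frac K2-1\Big\}\Big].$$
Conditionally on $(\chi_i^*)_{i>k}$, the right side is the covariance of two indicators separated in time by at least $m$. It is therefore at most $\tilde\alpha(m)$. Finally $P(S_0\ge K/2)\le2^K64^{-K/2}=4^{-K}\le n^{-2}$, and (4.4) follows.

Fix $j\le J$ and let $p_\lambda=P(\mathbf X_0\in I_\lambda)$, so that $\sum_{\lambda\in\Lambda_j}p_\lambda\le C_0$. Call $\lambda$ *heavy* if $p_\lambda>1/(128m)$, and *light* otherwise.

There are at most $128C_0m$ heavy indices. For each of them take $A_k=\{|Y_{k\lambda}-b_\lambda|>8\sigma_\lambda m^{-1/2}\}$. Since $\operatorname{var}Y_{k\lambda}\le\sigma_\lambda^2/m$, we have $P(A_k)\le1/64$. If fewer than $K/2$ of these events occur, then
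$$|\tilde b_\lambda-b_\lambda|\le8\sigma_\lambda m^{-1/2}\le16\sigma_\lambda(\nu/n)^{1/2}. \tag{4.5}$$

List the light indices and cut the list into groups, closing a group as soon as its total $\sum p_\lambda$ exceeds $1/(128m)$. This yields at most $128C_0m+1$ groups, the last possibly infinite, each of total at most $1/(64m)$. For a given group, let $A_k$ be the event that some observation of the $k$th block falls in one of its cubes. Then $P(A_k)\le1/64$. If fewer than $K/2$ of these events occur, then $\tilde b_\lambda=0$ throughout the group. By the Cauchy–Schwarz inequality, $|b_\lambda|\le(Mp_\lambda)^{1/2}\le\sigma_\lambda m^{-1/2}$, so (4.5) holds again.

Thus the probability that (4.5) fails for some index of level $j\le J$ is at most $C\nu m(n^{-2}+\nu m^{-c})$. Since $m\asymp2^\nu/\nu$ and $c>1$, this is summable in $\nu$. The Borel–Cantelli lemma gives (b). □

**Proof of Lemma 2.** We use Schoenberg's (1938) embedding together with a doubling argument in the manner of Ibragimov (1975).

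There is a continuous map $\Gamma$ from $\ell_r$ into a real separable Hilbert space such that
$$\Gamma(0)=0,\qquad\|\Gamma(x)-\Gamma(y)\|^2=\|x-y\|_r^r .$$
For $r=2$ take the identity. For $r<2$, send each coordinate $x_k$ to a suitable constant multiple of the function $u\mapsto e^{iux_k}-1$ in $L_2(|u|^{-1-r}du)$. It follows that
$$\|x+y\|_r^r=\|x\|_r^r+\|y\|_r^r-2\langle\Gamma(x),\Gamma(-y)\rangle. \tag{4.6}$$

Let $\{Z_i'\}$ be an independent copy of the process. Put $D_i=Z_i-Z_i'$ and $\Phi(L)=E\|\sum_{i=1}^LD_i\|_r^r$. By Jensen's inequality it suffices to bound $\Phi(2^\mu)$. The process $\{D_i\}$ has the same law as $\{-D_i\}$, and by (4.2) its mixing coefficient is at most $2Al^{-c}$.

For integers $1\le g\le L$, put $U=\sum_{i=1}^LD_i$ and $V=\sum_{i=L+g+1}^{2L+g}D_i$. Since $-V$ has the law of $U$,
$$\langle E\Gamma(U),E\Gamma(-V)\rangle=\|E\Gamma(U)\|^2\ge0 .$$
Both $\Gamma(U)$ and $\Gamma(-V)$ have norm at most $(2L)^{r/2}$. Hence (4.6) and (4.1) give
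$$E\|U+V\|_r^r\le2\Phi(L)+Cg^{-c}L^r .$$
The sum $\sum_{i=1}^{2L}D_i$ differs from $U+V$ by two blocks of length $g$. By Minkowski's inequality,
$$\Phi(2L)^{1/r}\le\big(2\Phi(L)+Cg^{-c}L^r\big)^{1/r}+2\Phi(g)^{1/r}. \tag{4.7}$$

Let $H$ be the power of two in $[\mu^2,2\mu^2)$, and put $F_k=\max_{0\le i\le k}2^{-i}\Phi(2^i)$. If $2^k\le H$, the bound $\Phi(L)\le(2L)^r$ gives $F_k\le4H$. If $L=2^k\ge H$, use (4.7) with $g=L/H$. Then $g^{-c}L^r\le HL$ and $(g/2L)^{1/r}\le1/\mu$, so
$$F_{k+1}\le(1+2/\mu)^2(F_k+CH).$$
At most $\mu$ iterations give $F_\mu\le e^4(4H+C\mu H)\le C\mu^3$. □

**Proof of Theorem 1.** Suppose first that $c>1$, so that $r=2c$ and $\delta_j=\nu^7n^{-1/2}$. By Lemma 1(b), for large $n$ the inequality $|\tilde b_\lambda-b_\lambda|>t\delta_j$ implies $\sigma_\lambda^2>t^2\nu^{13}/256$. By Lemma 1(a) this holds for at most $C\nu^{-13c}2^{jd}t^{-2c}$ indices. This gives (3.2) for large $\nu$.

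Now let $c\le1$, so that $r=1+c$. At least $K/2$ of the block means are at least as far from $b_\lambda$ as $\tilde b_\lambda$ is. Thus
$$|\tilde b_\lambda-b_\lambda|^r\le\frac2K\sum_{k=1}^K|Y_{k\lambda}-b_\lambda|^r .$$
By (2.1), Lemma 2 applies to $Z_i=C_0^{-2}2^{-jd/2}(\psi_\lambda(\mathbf X_i))_{\lambda\in\Lambda_j}$. Since $m$ is a power of two and $m\ge n/(4\nu)$,
$$E\sum_{\lambda\in\Lambda_j}|\tilde b_\lambda-b_\lambda|^r\le C2^{jdr/2}\nu^3m^{-c}\le C\nu^42^{jdr/2}n^{-c}.$$
On the other hand, $2^{jd}\delta_j^r=\nu^{7r}2^{jdr/2}n^{-c}$. The probability that $\sum_{\lambda\in\Lambda_j}|\tilde b_\lambda-b_\lambda|^r>2^{jd}\delta_j^r$ for some $j\le J$ is therefore at most $C\nu^{-2}$. Almost surely this happens for only finitely many $\nu$, and (3.2) follows. □

**Proof of Lemma 3.** Call $\lambda$ *kept* if the indicator in (3.1) equals one.

(a) If $|\hat b_\lambda-b_\lambda|>a$, then either $|b_\lambda|>a/2$, or $\lambda$ is kept and $|\tilde b_\lambda|>a/2$. If there are indices of the second kind, choose one with the smallest modulus $y=|\tilde b_\lambda|$, and let $R$ be its rank. There are then at most $R$ indices of the second kind.

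Because the chosen index is kept, $y/(2\delta_j)>2\max(1,(2^{jd}/R)^{1/r})$. By (3.2), at most $R/2$ indices have $|\tilde b_{\lambda'}-b_{\lambda'}|>y/2$. So at least $R/2$ of the $R$ indices with $|\tilde b_{\lambda'}|\ge y$ satisfy $|b_{\lambda'}|\ge y/2>a/4$. Hence $R\le2\,\#\{\lambda':|b_{\lambda'}|>a/4\}$, and (a) follows.

(b) If $|\hat b_\lambda-b_\lambda|>8t\delta_j$, then either $|\tilde b_\lambda-b_\lambda|>4t\delta_j$, or $\lambda$ is not kept and $|\tilde b_\lambda|>4t\delta_j$. By (3.2) the first case covers at most $2^{jd}t^{-r}$ indices. In the second case $(2^{jd}/R_\lambda)^{1/r}>t$, that is, $R_\lambda<2^{jd}t^{-r}$. At most $2^{jd}t^{-r}$ indices have such a rank. □

**Proof of Theorem 2.** Fix a realization for which the conclusion of Theorem 1 holds. The rest of the argument is deterministic, so it applies to all admissible $\kappa$ together. Put
$$\theta=d-\kappa,\qquad U_j=2^{-js_\kappa},\qquad V_j=\big(2^{j(d+\theta/c)}/n\big)^\zeta .$$

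Let $\nu$ be large and $j\le J$. By Lemma 3(a) and (2.2), at most $3\bar\varepsilon\nu^{-3}2^{j\kappa}$ indices in $\Lambda_j$ have $2^{jd/2}|\hat b_\lambda-b_\lambda|>4\nu^3U_j$.

Next use Lemma 3(b) with $t=\nu^32^{j\theta/r}$. Since $1/r=\zeta/c$, we have $2^{jd/2}t\delta_j=\nu^{10}V_j$. So at most $2\nu^{-3}2^{j\kappa}$ indices have $2^{jd/2}|\hat b_\lambda-b_\lambda|>8\nu^{10}V_j$. Thus, with at most $C\nu^{-3}2^{j\kappa}$ exceptions,
$$2^{jd/2}|\hat b_\lambda-b_\lambda|\le8\nu^{10}\min(U_j,V_j),\qquad\lambda\in\Lambda_j. \tag{4.8}$$
For $j>J$, (2.2) shows that, with at most $\bar\varepsilon j^{-3}2^{j\kappa}$ exceptions,
$$2^{jd/2}|b_\lambda|\le j^3U_j,\qquad\lambda\in\Lambda_j. \tag{4.9}$$

Let $G_\nu$ be the union of the cubes $I_\lambda$ over all exceptions to (4.8) and (4.9). Then
$$H^\kappa(G_\nu)\le C(J+1)\nu^{-3}+C\sum_{j>J}j^{-3}\le C\nu^{-2}.$$
Given $\epsilon>0$, choose $\nu_1$ so large that $G=\bigcup_{\nu\ge\nu_1}G_\nu$ has content less than $\epsilon$.

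For $x\notin G$, the wavelet series of $f$ converges absolutely at $x$ by (4.9). By (2.1), for $\nu\ge\nu_1$,
$$|\hat f_n(x)-f(x)|\le C\nu^{10}\sum_{j\ge0}\min(U_j,V_j)+C\sum_{j>J}j^3U_j .$$
The sequence $U_j$ decreases geometrically and $V_j$ increases geometrically. As functions of a real variable $j$ they cross where $2^{j(s_\kappa/\zeta+d+\theta/c)}=n$. Their common value there is $n^{-\rho_c(\kappa)}$, because $1/\zeta=\max(2,1+1/c)$. The first sum is therefore at most $Cn^{-\rho_c(\kappa)}$. The second is at most $C\nu^3n^{-s_\kappa/d}$, and $s_\kappa/d>\rho_c(\kappa)$. □

**Proof of Theorem 3.** For $l\ge d$, Condition 3(ii) gives $|\operatorname{cov}_\lambda(l)|\le C\|\psi_\lambda\|_1^2\le C2^{-jd}$. Combining this with (4.3), we get for every $\eta>0$
$$\sum_{l\ge d}|\operatorname{cov}_\lambda(l)|\le C\eta+C2^{jd}\sum_{l>\eta2^{jd}}\tilde\alpha(l).$$
By Condition 3(iii), the last term tends to zero as $j\to\infty$. Each lag $l<d$ has $|\operatorname{cov}_\lambda(l)|\le M$. Hence $\sup_\lambda\sigma_\lambda<\infty$, and there is $j_*$ such that $\sigma_\lambda^2\le2dM$ at all levels $j\ge j_*$.

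Fix a realization for which Lemma 1(b) holds. The function defining $\hat M$ differs from $P_{\lfloor J/2\rfloor}f$ by at most $C2^{Jd/4}(\nu/n)^{1/2}$, which tends to zero. The projections are uniformly bounded and converge to $f$ in $L_2$. Therefore
$$M\le\liminf\hat M\le\limsup\hat M<\infty .$$
Since $16\sqrt2<24$, for large $n$ we have $|\tilde b_\lambda-b_\lambda|\le\tau/2$ at all levels $j_*\le j\le J$.

Write $e_\lambda=\tilde b_\lambda1\{|\tilde b_\lambda|>\tau\}-b_\lambda$ and consider these levels. If $|\tilde b_\lambda|>\tau$, then $|e_\lambda|\le\tau/2\le|b_\lambda|$. Otherwise $|e_\lambda|=|b_\lambda|\le3\tau/2$. In both cases
$$|e_\lambda|\le\min\big(|b_\lambda|,\,C(\nu/n)^{1/2}\big).$$
At the levels $j<j_*$ we have $|e_\lambda|\le|\tilde b_\lambda-b_\lambda|+\tau\le C(\nu/n)^{1/2}$.

For $T>\bar\varepsilon$, let $G$ be the union of all cubes $I_\lambda$, $\lambda\in\Lambda_j$, $j\ge0$, for which $2^{jd/2}|b_\lambda|>T(j+1)^\gamma2^{-js_\kappa}$. If $\kappa=0$ or $p=\infty$, then $G$ is empty. Otherwise (2.2) gives
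$$H^\kappa(G)\le CT^{-p}\sum_{j\ge0}\varepsilon_j^p(j+1)^{-\gamma p}.$$
The series converges when $q\le p$. By Hölder's inequality it also converges when $q>p$ and $\gamma>1/p-1/q$. So $H^\kappa(G)$ is arbitrarily small for large $T$.

For $x\notin G$ and large $n$,
$$|f_n^*(x)-f(x)|\le C\Big(\frac\nu n\Big)^{1/2}+C\nu^\gamma\sum_{j\ge0}\min\Big(2^{-js_\kappa},\Big(\frac{2^{jd}\nu}n\Big)^{1/2}\Big)+C\sum_{j>J}(j+1)^\gamma2^{-js_\kappa}.$$
Summing the geometric series as before gives the bound $C\nu^\gamma(\nu/n)^{s_\kappa/(2s_\kappa+d)}$. □

**Proof of Theorem 4.** We construct processes indexed by a parameter $\omega$ and show that almost every $\omega$ has the required property. The building blocks are Markov chains that hold their value for a geometric time, as in the examples of Doukhan et al. (1994). In this proof $l$ numbers the stages of the construction and $j$ denotes a lag.

*Step 1: sets and parameters.* For $0<\kappa\le d$, let $F_\kappa\subset[0,1]^d$ be the $d$-fold product of the symmetric Cantor set with ratio $2^{-d/\kappa}$. In particular $F_d=[0,1]^d$. Put $F_0=\{0\}$. Each $F_\kappa$ has positive and finite $\kappa$-dimensional Hausdorff measure (Hutchinson, 1981). For arbitrarily small $h$, it is covered by exactly $h^{-\kappa}$ subcubes of $[0,1]^d$ with side $h$ and disjoint interiors.

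Let $\kappa_1,\kappa_2,\dots$ list the admissible rationals, each infinitely often. Choose such a cover $x_{lk}+[0,h_l]^d$, $1\le k\le N_l=h_l^{-\kappa_l}$, of $F_{\kappa_l}$, with $h_l$ so small that
$$a_l:=h_l^{s_{\kappa_l}}\le2^{-l^2}.$$

Take $\chi\in C^\infty(\mathbb R)$ supported in $[-2,3]$, with $|\chi|\le1$, $\chi=1$ on $[0,1]$ and $\int\chi=0$. Put
$$\Psi_{lk}(x)=\chi^{\otimes d}\big((x-x_{lk})/h_l\big),\qquad Q_{lk}=x_{lk}+h_l[-2,3]^d\subset[-2,4]^d .$$
For fixed $l$, each point lies in at most $6^d$ of the cubes $Q_{lk}$. Let $w$ be a smooth, compactly supported density on $\mathbb R$ that equals a constant $w_0>0$ on $[-2,4]$. Put $f_0=w^{\otimes d}$.

Set $(u_l,v_l)=(1,a_l)$ if $c\ge1$, and $(u_l,v_l)=(a_l,1)$ if $c<1$. Define
$$\beta_l=(5w_0/6)^d2^{-l},\qquad \pi_l=\beta_lu_lh_l^{d-\kappa_l},\qquad L_l=(u_lh_l^{d-\kappa_l})^{-1/c},\qquad n_l=\Big\lceil\frac{L_l}{u_lv_l^2h_l^d}\Big\rceil .$$
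Here $L_l\ge1$, with $L_l=1$ when $c=\infty$. Comparison with (1.2) shows that
$$n_l\to\infty,\qquad a_l\asymp n_l^{-\rho_c(\kappa_l)}. \tag{4.10}$$

*Step 2: a vector process.* Let $\omega=(\omega_{lk})$ have entries in $[-1,1]$. Define a law $\Pi_l$ as follows. With probability $1-\pi_l$ it yields an idle symbol. Otherwise it yields a pair $(k,y)$, where $k$ is uniform on $\{1,\dots,N_l\}$ and, given $k$, the point $y$ has density
$$(5h_l)^{-d}\big(1_{Q_{lk}}+\omega_{lk}v_l\Psi_{lk}\big).$$
Let $g_l^\omega$ be the average of these densities over $k$, and let $g_l^0$ be its value at $\omega=0$.

Let $\{Z_t^l\}_{t\in\mathbb Z}$, $l\ge1$, be independent stationary Markov chains with marginal laws $\Pi_l$. At each step, chain $l$ takes a fresh draw from $\Pi_l$ with probability $1/L_l$, and otherwise keeps its value.

Since $\sum\pi_l<1$, at each time almost surely only finitely many chains are not idle. The probability that all are idle is $\varpi_0=\prod_l(1-\pi_l)>0$. The probability that $l$ is the largest non-idle index is $\varpi_l=\pi_l\prod_{i>l}(1-\pi_i)$.

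The function $\varpi_lg_l^0$ is supported in $[-2,4]^d$ and is bounded by $(6/5)^d\beta_l=w_0^d2^{-l}$. Hence
$$g_0=\varpi_0^{-1}\Big(f_0-\sum_{l\ge1}\varpi_lg_l^0\Big)$$
is a probability density. It does not depend on $\omega$.

Let $W_t$ be the point $y$ carried at time $t$ by the non-idle chain of largest index. If all chains are idle, let $W_t$ be the $t$th term of an independent i.i.d. sequence with density $g_0$. Then $W_t$ has density
$$\varpi_0g_0+\sum_l\varpi_lg_l^\omega=f_0+\Delta,\qquad \Delta=5^{-d}\sum_l\beta_l\frac{\varpi_l}{\pi_l}\,a_l\sum_k\omega_{lk}\Psi_{lk}.$$
The series converges uniformly, and the integral of $\Delta$ in any one coordinate is zero.

*Step 3: the scalar process.* Take fair bits $\xi_t$, independent of each other and of the above. Call $t$ a *marker* if $\xi_t=1$ and $\xi_{t+1}=\dots=\xi_{t+2d-1}=0$. This has probability $4^{-d}$, and markers are at least $2d$ apart. At each marker $t$, put $(X_{t+1},\dots,X_{t+d})=W_t$. At every remaining time $i$, let $X_i$ be the $i$th term of a further independent i.i.d. sequence with density $w$. The process $\{X_i\}$ is stationary; denote its law by $P_\omega$.

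The window $\mathbf X_0$ meets at most one of the inserted vectors. Any proper subset of the coordinates of $W_t$ consists of independent variables with density $w$. So, given the bits, $\mathbf X_0$ has density $f_0+\Delta$ if $0$ is a marker, and density $f_0$ otherwise. Consequently
$$f=f_\omega=f_0+\sum_l\eta_la_l\sum_k\omega_{lk}\Psi_{lk},\qquad \eta_l=20^{-d}\beta_l\frac{\varpi_l}{\pi_l}\asymp2^{-l}. \tag{4.11}$$
This function is continuous and compactly supported.

By bounded overlap, each derivative of order $i$ of $\sum_k\omega_{lk}\Psi_{lk}$ has $L_p$ norm at most $C_ih_l^{-i}(N_lh_l^d)^{1/p}$. For an integer $i>s$, its $i$th modulus of smoothness in $L_p$ at step $t$ is thus at most $C(N_lh_l^d)^{1/p}\min(1,(t/h_l)^i)$. Its $B_{spq}$ norm is therefore at most
$$Ch_l^{-s}(N_lh_l^d)^{1/p}=C/a_l .$$
Since $\sum\eta_l<\infty$, (4.11) gives $f_\omega\in B_{spq}$.

*Step 4: mixing.* For measurable sets $A,B$,
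$$P(Z_0^l\in A,Z_j^l\in B)-\Pi_l(A)\Pi_l(B)=(1-1/L_l)^j\big[\Pi_l(A\cap B)-\Pi_l(A)\Pi_l(B)\big].$$
Replacing $A$ by its complement if necessary, we may assume that $A$ omits the idle symbol. The bracket is then at most $\pi_l$ in modulus. By the Markov property, chain $l$ has mixing coefficient at most $\pi_l(1-1/L_l)^j$ at lag $j$. For $c<\infty$ this is at most
$$C\pi_lL_l^cj^{-c}=C\beta_lj^{-c}.$$
The variable $X_i$ depends only on the chains and the auxiliary sequences at times in $[i-d,i+2d]$. By (4.2), $\alpha(j)=O(j^{-c})$.

For $c=\infty$ the $W_t$ are independent, so $\alpha(j)=0$ for $j>3d$. Given the bits, any set of at most $2d$ of the $X_i$ has a density that is a product of factors $w$ and $f_0+\Delta$. These densities are uniformly bounded, so Condition 3 holds. In all cases $P_\omega\in\mathcal P_c$.

*Step 5: information about one coordinate.* Fix $l$ and $x\in F_{\kappa_l}$. Choose $k$ with $x\in x_{lk}+[0,h_l]^d$, so that $\Psi_{lk}(x)=1$. Let $\omega'$ be $\omega$ with the entry $\omega_{lk}$ replaced by zero. Then
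$$f_\omega(x)=f_{\omega'}(x)+\eta_la_l\omega_{lk}. \tag{4.12}$$

Only the law $\Pi_l$ differs between the constructions for $\omega$ and $\omega'$. The Kullback–Leibler divergence of the first version of $\Pi_l$ from the second is at most the $\chi^2$ divergence, which is at most
$$\pi_lv_l^2/N_l=\beta_lu_lv_l^2h_l^d .$$

The sample $X_1,\dots,X_{n_l+d}$ involves chain $l$ at no more than $n_l+2d$ consecutive times. The expected number of draws from $\Pi_l$ used at those times is at most
$$1+(n_l+2d)/L_l\le C/(u_lv_l^2h_l^d).$$
Condition on the times of the fresh draws, whose law does not depend on $\omega$. It follows that the two laws of the sample have divergence at most $C\beta_l$. By Pinsker's inequality their total variation distance is at most $C2^{-l/2}$.

Now let the $\omega_{lk}$ be independent and uniform on $[-1,1]$, and consider the event
$$A_l(x)=\big\{|T_{n_l}(x)-f_\omega(x)|\le2^{-l}\eta_la_l\big\}.$$
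Given the sample and $\omega'$, this event confines $\omega_{lk}$ to an interval of length $2\cdot2^{-l}$, by (4.12). If the sample were drawn from $P_{\omega'}$, it would be independent of $\omega_{lk}$, and the event would have probability at most $2^{-l}$. Under the true joint law of $\omega$ and the process, therefore,
$$P(A_l(x))\le2^{-l}+C2^{-l/2}.$$

*Step 6: conclusion.* Fix an admissible rational $\kappa$ and $x\in F_\kappa$. By the Borel–Cantelli lemma, almost surely
$$|T_{n_l}(x)-f_\omega(x)|>2^{-l}\eta_la_l$$
for all large $l$ with $\kappa_l=\kappa$. Since $a_l\le2^{-l^2}$, the right side is $a_l^{1+o(1)}$. By (4.10), $\varrho(x)\le\rho_c(\kappa)$.

By Fubini's theorem, for almost every $\omega$ the following holds $P_\omega$-almost surely. For every admissible rational $\kappa$, we have $\varrho(x)\le\rho_c(\kappa)$ at almost every $x\in F_\kappa$ with respect to $\kappa$-dimensional Hausdorff measure. Fix such an $\omega$. The theorem then holds for admissible rational $\kappa$, including $\kappa=d$.

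An admissible irrational $\kappa$ is an increasing limit of admissible rationals. Since $\rho_c$ is nondecreasing, the dimension bound extends to it. □

**Proof of Corollary 1.** For admissible $\kappa$, Theorems 2 and 3 show that every positive $\rho<\rho_c(\kappa)$ is attainable.

Conversely, suppose that an estimator attains $\rho$, where either $\kappa$ is admissible and $\rho>\rho_c(\kappa)$, or $\kappa$ is not admissible. For every process in $\mathcal P_c$, the set $\{x:\varrho(x)<\rho\}$ then has $\kappa$-dimensional Hausdorff measure zero almost surely. If $\kappa=d$, this contradicts the last assertion of Theorem 4.

If $\kappa<d$, there is an admissible $\kappa'>\kappa$ with $\rho_c(\kappa')<\rho$, because $\rho_c$ is continuous and tends to zero as $s_{\kappa'}\downarrow0$. Theorem 4 provides a process for which $\{x:\varrho(x)<\rho\}$ has dimension at least $\kappa'$. This is again a contradiction. □
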